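\documentclass{amsart}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\bb}}
\newcommand{\hL}{\hb^{L}}
\newcommand{\hP}{\hb^{P}}
\newcommand{\hS}{\hb^{*}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PR}{\mathcal{P}_R}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\step}[2]{\medskip\noindent\textbf{#1 step.} \emph{#2}\par\smallskip}
\allowdisplaybreaks

\title{Best estimation of functional linear models without linearity}
\author{Claude}
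\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear models whose responses are noisy curves and noisy derivatives, with coefficients in a Sobolev space. The strong Gauss--Markov theorem of Aletti, May and Tommasi compares closed linear unbiased estimators in this model. Here the competitors need be neither linear nor unbiased. For every known error law with finite second moment we construct one unbiased estimator which is minimax among all estimators, simultaneously for every continuous quadratic loss. At each value of the parameter it is at least as precise as every closed linear unbiased estimator. Under a mild condition on the design, it is strictly more precise unless the error left by the linear adjustment is Gaussian and independent of the directly observed noise. The construction conditions on the part of the noise which can be recovered from the data whatever the parameter is. It also gives the exact minimax risk for non-quadratic losses. Finally, for every design, a sharp spectral condition on the covariance decides whether conditioning on the residuals alone is always enough.
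\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In many experiments the response of a unit is a whole curve, and the aim is to learn how this curve depends on a few scalar covariates. General accounts of such regression problems are given by \citet{RS05} and \citet{HK12}. Sometimes a second instrument, or a second smoothing of the raw data, supplies the derivative of the curve. The two records then have different errors, and both are informative about the functional coefficients.

\citet{AMT14} model this situation with coefficients in the Sobolev space $H^1$. Their main result (Theorem~3 of the arXiv version) proposes a strong best linear unbiased estimator, or SBLUE. The word \emph{strong} means that the variance remains minimal after a continuous linear operator is applied to the estimator. The competitors are the unbiased estimators given by closed linear operators. Related linear theory in Hilbert spaces is found in \citet{Morley79}, \citet{Mandelbaum84} and \citet{Tappe23}.

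It is natural to ask for the best estimator when linearity is dropped. One way is to demand unbiasedness under a large family of error laws, as in \citet{Hansen22}, but this demand may itself force linearity \citep{PP22}. Another way is to fix the error law and to compare maximal risks. In finite dimension the answer is then classical. One subtracts from the least squares estimator the conditional mean of its error given the residuals. This gives the best equivariant estimator of \citet{Pitman39}, which is minimax \citep{GS51,Kiefer57}.

The classical proofs use priors which approximate Lebesgue measure, and $H^1$ has no such measure. The closest result we know in infinite dimension is that of \citet{Luschgy98}. He proves that best equivariant estimators of a location in a Banach space are minimax under a concentration condition, related to the reproducing kernel spaces of Gaussian measures. That the finite-dimensional theory of shifts can break down is shown, for the convolution theorem, by \citet{PSS00}.

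The present paper solves the problem for every design and every error law with finite second moment. We call a function of the noise \emph{recoverable} if one statistic reproduces it almost surely at every value of the parameter. The residuals are recoverable, and in infinite dimension much more may be. Our estimator subtracts from the least squares estimator the conditional mean of its error given everything that is recoverable.

The main result, Theorem~\ref{thm:main}, states that this estimator is unbiased, that it improves on every closed linear unbiased estimator and on every equivariant estimator, and that it is minimax among all estimators. All the comparisons hold in the strong sense. Theorem~\ref{thm:loss} gives the exact minimax risk for other losses. Theorem~\ref{thm:linear} shows that, for most designs, the gain over the SBLUE is strict outside an essentially Gaussian case. Theorem~\ref{thm:pitman} shows that Pitman's estimator cannot take the place of ours. When a certain operator has summable square roots of eigenvalues the two estimators agree. Otherwise, for every design, the ratio of their risks is unbounded over the laws with the given covariance, provided the recorded derivatives are not just the derivatives of the recorded curves.

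Like Pitman's estimator, ours depends on the error law, whereas the SBLUE depends on the covariance only. This is unavoidable: if only the covariance is known, no estimator beats the best linear one in the worst case (Theorem~\ref{thm:lin}). For Gaussian scale mixtures, however, our estimator is explicit and uses only the covariance.

Section~\ref{sect:model} introduces the model and the linear benchmark, and Section~\ref{sect:practice} relates the benchmark to the formula of \citet{AMT14}. Section~\ref{sect:main} contains the main results. Section~\ref{sect:examples} works out two examples and Section~\ref{sect:summary} concludes. The proofs are in Appendix~\ref{app}.

\section{Model description and linear representation}\label{sect:model}

Let $\tau$ be a compact interval, $\mathbf{L}^2=L^2(\tau)\times L^2(\tau)$ and $H^1=H^1(\tau)$. The map $Jh=(h,h')$ is an isometry of $H^1$ into $\mathbf{L}^2$. Its adjoint $J^*$ gives the Riesz representative of \citet{AMT14}, and $P=I-JJ^*$ is the orthogonal projection onto $(JH^1)^\perp$. The $j$-th record of curve and derivative on the $i$-th unit is
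\begin{equation}\label{eq:model}
y_{ij}=\big(y_{ij}^{(f)},y_{ij}^{(d)}\big)=J(\mathbf f_i^T\bb)+\eps_{ij},\qquad i=1,\dots,n;\ j=1,\dots,r.
\end{equation}
The unknown parameter is $\bb\in\Theta=(H^1)^p$, and the design matrix $F=[\mathbf f_1,\dots,\mathbf f_n]^T$ has rank $p$. We assume that
\begin{enumerate}
\item the $n$ arrays $(\eps_{i1},\dots,\eps_{ir})$ are independent and identically distributed, centred and square integrable;
\item each array is exchangeable in $j$.
\end{enumerate}
These assumptions cover the random effect model $\eps_{ij}=\alpha_i+\varepsilon_{ij}$. Let $\bar y_i$ and $e_i$ be the averages over $j$ of $y_{ij}$ and $\eps_{ij}$. We write $R$ for the covariance operator of $e_i$, which may be singular, and $\PR$ for the set of error laws satisfying (1) and (2) with this $R$.

In compact form, \eqref{eq:model} reads $Y=A\bb+\eps$ in the space $\mathbb Y=(\mathbf L^2)^{nr}$. Put $\mathbf m_i=(F^TF)^{-1}\mathbf f_i$. The OLS estimator, its error and the residual are
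\begin{equation}\label{eq:ols}
\hb=A^+Y=\sum_{i=1}^n\mathbf m_i\,J^*\bar y_i,\qquad U=\hb-\bb=A^+\eps,\qquad Z=Y-A\hb=\eps-AU .
\end{equation}

\begin{definition}
An \emph{estimator} is any Borel map $B:\mathbb Y\to\Theta$. For a bounded linear operator $O$ from $\Theta$ into a separable Hilbert space $\K$, its \emph{risk} is
\[
\Risk_O(B,\bb)=E\big\|O\big(B(A\bb+\eps)-\bb\big)\big\|^2 .
\]
We omit $\bb$ when the risk does not depend on it. A \emph{closed linear unbiased estimator} is a closed linear operator $C$ such that, for every $\bb$, $Y$ lies a.s.\ in the domain of $C$, $E\|CY\|^2<\infty$ and $E(CY)=\bb$.
\end{definition}

The component $P\bar y_i=Pe_i$ is observed and contains only noise. The best linear estimator is obtained by regressing on it, as in the covariance adjustment of \citet{Rao67}. Let $\nu_1,\nu_2,\dots$ be the positive eigenvalues of $PRP$, with orthonormal eigenvectors $w_k$, and set
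\[
\zeta_k(y)=\nu_k^{-1/2}\langle y,w_k\rangle,\qquad c_k=\nu_k^{-1/2}J^*Rw_k=E\big[\zeta_k(e_i)\,J^*e_i\big].
\]
The variables $\zeta_k(e_i)$ are orthonormal, so $\sum_k\|c_k\|^2<\infty$ by Bessel's inequality. Choose $k_m\uparrow\infty$ with $\sum_{k>k_m}\|c_k\|^2\le4^{-m}$ and define
\begin{equation}\label{eq:T}
Ty=\lim_{m\to\infty}\sum_{k\le k_m}\zeta_k(y)\,c_k
\end{equation}
on the Borel linear subspace where the limit exists, and $Ty=0$ elsewhere. By the Borel--Cantelli lemma this subspace contains $e_i$ a.s., under every law in $\PR$. Since $T(y+Jh)=Ty$ for all $y$ and $h$, the representatives $x_i=J^*\bar y_i-T\bar y_i$ satisfy
\[
x_i=\mathbf f_i^T\bb+V_i,\qquad V_i=J^*e_i-Te_i .
\]
We call $V_i$ the \emph{innovation} of unit $i$. It is centred and uncorrelated with every $\zeta_k(e_i)$, and
\begin{equation}\label{eq:decomp}
e_i=JV_i+\sum_k\zeta_k(e_i)\,\big(Jc_k+\sqrt{\nu_k}\,w_k\big)
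\end{equation}
in mean square. Its covariance $S=J^*RJ-\sum_kc_k\otimes c_k$ depends only on $R$. As $\langle V_i,h\rangle$ is the residual of the regression of $\langle e_i,Jh\rangle$ on $Pe_i$,
\begin{equation}\label{eq:short}
\langle Sh,h\rangle=\inf\{\langle Ry,y\rangle: J^*y=h\}.
\end{equation}
Thus $S$ is the shorted operator of \citet{AT75}.

\begin{theorem}\label{thm:lin}
Let $\hL=\sum_i\mathbf m_ix_i$ and $\Gamma=(F^TF)^{-1}\otimes S$.
\begin{itemize}
\item[a)] Under every law in $\PR$, the error $\xi=\hL-\bb=\sum_i\mathbf m_iV_i$ is centred with covariance $\Gamma$.
\item[b)] For every closed linear unbiased estimator $C$ and every $O$,
\[
\Risk_O(C)=\Risk_O(\hL)+E\|O(CY-\hL)\|^2 .
\]
\item[c)] For every estimator $B$ and every $O$, the supremum of $\Risk_O(B,\bb)$ over $\bb\in\Theta$ and over the laws in $\PR$ is at least $\Risk_O(\hL)=\tr(O\Gamma O^*)$.
\end{itemize}
\end{theorem}

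Theorem~\ref{thm:lin} rests on classical ideas; compare \citet{Morley79} and \citet{Mandelbaum84}. We include it in order to have a benchmark which is valid for every $R$.

\section{Practical considerations}\label{sect:practice}

In computations the series \eqref{eq:T} is stopped after $k$ terms. This gives a bounded linear unbiased estimator, whose mean square distance from $\hL$ is $\tr\big((F^TF)^{-1}\big)\sum_{l>k}\|c_l\|^2$. This distance tends to zero. Hence, by Theorem~\ref{thm:lin}\,b), \emph{any SBLUE coincides almost surely with $\hL$}, and an improvement on $\hL$ is an improvement on the SBLUE.

We use $\hL$ because the formula of \citet{AMT14} needs an additional hypothesis on $R$. That formula expands the estimator in functions $h\in H^1$ with $Jh$ in the range of $R^{1/2}$. Take $\tau=[0,1]$ and let the two components of $e_i$ be independent Brownian motions. Then $R$ is injective, so the spanning assumption of that paper holds. But every such $h$ vanishes at $0$, and so does every $H^1$-limit of such functions. The formula therefore cannot be unbiased when $\bb(0)\ne0$. No difficulty of this kind arises for $\hL$, because $T$ vanishes on the signal.

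\section{Strong $H^1$-minimax estimation in functional linear models}\label{sect:main}

We now fix an error law in $\PR$. A constant estimator has risk zero at one point, so arbitrary estimators cannot be compared pointwise. We compare them through their maximal risk.

\begin{definition}
An estimator is \emph{strongly minimax} if, for every $O$, it minimizes $\sup_{\bb}\Risk_O(B,\bb)$ over all estimators $B$.
\end{definition}

A pointwise comparison is possible in the following class.

\begin{definition}
An estimator $B$ is \emph{stable} if there is a Borel map $g$, with $E\|g(\eps)\|^2<\infty$, such that for every $\bb$ we have $B(A\bb+\eps)-\bb=g(\eps)$ a.s.
\end{definition}

The estimator $\hL$ and all closed linear unbiased estimators are stable. So is every square integrable estimator which is \emph{equivariant}, that is, which satisfies $B(y+A\mathbf b)=B(y)+\mathbf b$ for all $y$ and $\mathbf b$. An equivariant estimator equals $\hb+B(Z)$, so the best one is Pitman's estimator
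\[
\hP=\hb-E[U\mid Z].
\]

\subsection{Recoverable noise and the best estimator}

\begin{definition}\label{def:rec}
Let $g$ be a Borel map from $\mathbb Y$ into a separable Hilbert space. The variable $g(\eps)$ is \emph{recoverable} if there is a Borel map $\phi$, called a \emph{decoder}, such that
\[
\text{for every }\bb\in\Theta,\qquad \phi(A\bb+\eps)=g(\eps)\quad\text{a.s.}
\]
We denote by $\G$ the family of events in $\sigma(\eps)$ whose indicators are recoverable.
\end{definition}

The exceptional null set may depend on $\bb$. Thus decoders are almost invariant statistics, which need not be invariant; see \citet{BB68} for this distinction.

\begin{lemma}\label{lem:field}
The family $\G$ is a $\sigma$-field containing $\sigma(Z)$, and $g(\eps)$ is recoverable if and only if it is $\G$-measurable.
\end{lemma}

The next lemma is the central step. It says that suitable priors hide everything about the noise except its recoverable part.

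\begin{lemma}\label{lem:priors}
There are bounded random elements $\theta_1,\theta_2,\dots$ of $\Theta$, independent of $\eps$, such that
\[
E[g(\eps)\mid A\theta_m+\eps]\longrightarrow E[g(\eps)\mid\G]\qquad\text{in mean square},
\]
for every square integrable $g(\eps)$ with values in a separable Hilbert space.
\end{lemma}

By Lemma~\ref{lem:field}, $E[U\mid\G]$ has a decoder $\phi^*$. We define
\begin{equation}\label{eq:best}
\hS=\hb-\phi^*(Y).
\end{equation}

\begin{theorem}\label{thm:main}
For every design and every error law in $\PR$, the following statements hold.
\begin{itemize}
\item[a)] The estimator $\hS$ is unbiased and stable, with error $U-E[U\mid\G]$.
\item[b)] For every stable estimator $B$ and every $O$,
\[
\Risk_O(B)=\Risk_O(\hS)+E\|O(B(Y)-\hS)\|^2 .
\]
In particular, for every closed linear unbiased estimator $C$,
\[
\Risk_O(\hS)\le\Risk_O(\hP)\le\Risk_O(\hL)\le\Risk_O(C).
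\]
\item[c)] The estimator $\hS$ is strongly minimax. More precisely, for every $O$,
\[
\lim_{\rho\to\infty}\ \inf_B\ \sup_{\|\bb\|\le\rho}\Risk_O(B,\bb)=\Risk_O(\hS)=E\big\|O\big(U-E[U\mid\G]\big)\big\|^2,
\]
where the infimum is over all estimators.
\end{itemize}
\end{theorem}

By b), $\hS$ is the only stable estimator which is minimax for $O=I$, up to almost sure equality. The same $\sigma$-field settles the problem for other losses.

\begin{theorem}\label{thm:loss}
Let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing and left continuous, and let $\mu_\G$ be the conditional law of $OU$ given $\G$. Then
\[
\inf_{d}\ \sup_{\bb}\ E\,\ell\big(\|d(Y)-O\bb\|\big)=E\Big[\min_{a\in\K}\int\ell(\|x-a\|)\,\mu_\G(dx)\Big],
\]
where $d$ ranges over the Borel maps $\mathbb Y\to\K$. The infimum is attained by a map whose error does not depend on $\bb$.
\end{theorem}

With $\ell=\mathbf 1_{(\rho,\infty)}$, this gives the largest coverage probability that a confidence ball of radius $\rho$ can guarantee.

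\begin{remark}
The proofs of Lemmas~\ref{lem:field} and~\ref{lem:priors} and of Theorems~\ref{thm:main} and~\ref{thm:loss} use very little of the model. Apart from the comparison with $\hL$, they need only that $A$ is a bounded operator between separable Hilbert spaces with a bounded left inverse $A^+$, and that $\eps$ is centred and square integrable. They therefore apply to dependent units, to unequal numbers of repetitions and to higher order Sobolev spaces.
\end{remark}

\subsection{Comparison with linear and equivariant estimators}

Let $Q=I_n-F(F^TF)^{-1}F^T$. Let $N_i=\big(Pe_i,(\eps_{ij}-e_i)_{j\le r}\big)$ be the noise which is directly observed within unit $i$.

\begin{theorem}\label{thm:linear}
If $V_1$ is Gaussian and independent of $N_1$, then $\hS=\hL$ a.s. Conversely, suppose that
\begin{equation}\label{eq:design}
0<Q_{il}^2<Q_{ii}Q_{ll}\qquad\text{for some }i\ne l .
\end{equation}
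Then $\Risk_I(\hS)<\Risk_I(\hL)$ for every other error law in $\PR$.
\end{theorem}

Condition \eqref{eq:design} asks for two least squares residuals whose correlation is neither $0$ nor $\pm1$. For the estimation of a common mean it reads $n\ge3$. The converse part is a functional version of the Kagan--Linnik--Rao characterization of the normal law, and we follow their method; see \citet{KLR73} and \citet{Eberl83}.

\begin{theorem}\label{thm:pitman}
Fix any design $F$, any $r\ge1$ and any covariance $R$.
\begin{itemize}
\item[a)] If $\tr S^{1/2}<\infty$, then $\hS=\hP$ a.s., for every law in $\PR$.
\item[b)] If $\tr S^{1/2}=\infty$ and $PRP\ne0$, then for every $\delta>0$ there is a law in $\PR$, of random effect form, for which
\[
\Risk_I(\hS)<\delta\,\Risk_I(\hP).
\]
\end{itemize}
\end{theorem}

The condition $PRP\ne0$ says that $\bar y_i^{(d)}$ is not almost surely the derivative of $\bar y_i^{(f)}$. Under it, Pitman's estimator is minimax for all the laws in $\PR$ if and only if $\tr S^{1/2}<\infty$. Part a) applies the idea of \citet{Luschgy98}, namely to place the noise in the reproducing kernel space of a Gaussian prior. Part b) shows that the resulting condition on the covariance cannot be weakened, for any design.

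\section{Examples}\label{sect:examples}

\subsection{Gaussian scale mixtures}
Let $\eps_{ij}=\lambda_i^{-1/2}g_{ij}$, where $(g_{ij})$ has a Gaussian law in $\PR$. The precisions $\lambda_i>0$ are i.i.d., independent of $(g_{ij})$, and $E\lambda_i^{-1}=1$. Suppose that $PRP$ has infinite rank. By the strong law of large numbers,
\[
\lambda_i^{-1}=\lim_{k\to\infty}\frac1k\sum_{l\le k}\zeta_l(\bar y_i)^2\qquad\text{a.s.},
\]
so $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is a statistic. We claim that
\begin{equation}\label{eq:wls}
\hS=(F^T\Lambda F)^{-1}F^T\Lambda\,(x_1,\dots,x_n)^T .
\end{equation}
Indeed, the data are equivalent to $(x_i,N_i)_{i\le n}$. Given $\Lambda$ and the $N_i$, the innovations are independent with laws $\mathcal N(0,\lambda_i^{-1}S)$. The right-hand side of \eqref{eq:wls} is therefore stable, with covariance $E[(F^T\Lambda F)^{-1}]\otimes S\le\Gamma$. Under the prior $\mathcal N(0,cI_p\otimes S)$, a computation along each eigenvector of $S$ gives the posterior covariance $(F^T\Lambda F+c^{-1}I_p)^{-1}\otimes S$. Letting $c\to\infty$ shows that the right-hand side is minimax, and the claim follows from uniqueness.

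Formula \eqref{eq:wls} does not involve the law of the precisions. For Student errors with $d>2$ degrees of freedom we have $\lambda_i\sim\chi^2_d/(d-2)$. For a common mean, whenever $\Risk_O(\hL)>0$,
\[
\frac{\Risk_O(\hS)}{\Risk_O(\hL)}=n\,E\Big(\sum_i\lambda_i\Big)^{-1}=\frac{n(d-2)}{nd-2}.
\]
With $n=18$ and $d=3$ the ratio is $9/26$.

\subsection{Brownian covariance}
Let $R$ be the covariance of two independent Brownian motions on $[0,1]$, so that $PRP\neq0$. Let $h(0)=0$ and let $h'$ lie in the span of $\sin(\pi t),\dots,\sin(k\pi t)$. The squared Cameron--Martin norm of $Jh$ is $\|h'\|_{L^2}^2+\|h''\|_{L^2}^2\le(1+\pi^2k^2)\|h\|_{H^1}^2$. If $J^*y=h$, the Cauchy--Schwarz inequality gives
\[
\|h\|_{H^1}^4=\langle y,Jh\rangle^2\le\langle Ry,y\rangle\,(1+\pi^2k^2)\|h\|_{H^1}^2 .
\]
By \eqref{eq:short}, the $k$-th eigenvalue of $S$ is at least $(1+\pi^2k^2)^{-1}$. Hence $\tr S^{1/2}=\infty$, and this standard covariance falls under Theorem~\ref{thm:pitman}\,b).

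\section{Summary}\label{sect:summary}

The functional linear model with curves and derivatives has a best estimator in the strong sense even when the competitors are neither linear nor unbiased. If only the covariance is known, this estimator is the linear one, $\hL$. If the error law is known, it is $\hS$, which is unbiased, never worse than $\hL$, and under \eqref{eq:design} strictly better outside the Gaussian case of Theorem~\ref{thm:linear}. In the finite-dimensional theory one conditions on the residuals. Here one must condition on all the recoverable noise, and the size of $\tr S^{1/2}$ decides whether the two can differ.

For a general law the definition of $\hS$ is not an algorithm, and the laws built for Theorem~\ref{thm:pitman}\,b) are not meant as realistic models. We do not treat the estimation of an unknown covariance.

\appendix

\section{Proofs}\label{app}

We begin with two facts about the residual. First, $\hb-\hL=\sum_i\mathbf m_iT\bar Z_i$ is a function of $Z$. Therefore
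\begin{equation}\label{eq:fact1}
Y\text{ is a Borel function of }(\bb+\xi,Z),\qquad \hP-\bb=\xi-E[\xi\mid Z].
\end{equation}
Second, $Z_{ij}=(\eps_{ij}-e_i)+Pe_i+J\sum_lQ_{il}\big(V_l+T(Pe_l)\big)$, and each of the three terms is a function of $Z$. With $V=(V_1,\dots,V_n)^T$ and $N=(N_1,\dots,N_n)$, this gives
\begin{equation}\label{eq:fact2}
\sigma(Z)=\sigma(N,QV).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Part a). The $V_i$ are independent and centred with covariance $S$. Moreover $\sum_i\mathbf m_i\mathbf f_i^T=I_p$ and $\sum_i\mathbf m_i\mathbf m_i^T=(F^TF)^{-1}$.

Part b). Taking $\bb=0$ shows that $\eps$ lies a.s.\ in the domain of $C$ and that $E(C\eps)=0$. Hence every $A\bb$ lies in the domain, $CA\bb=\bb$, and the error of $C$ is $C\eps$. Fix $\mathbf h\in\Theta$ and put $\chi=\langle\xi,\mathbf h\rangle=\sum_i\langle V_i,\mathbf m_i^T\mathbf h\rangle$. By independence, exchangeability and \eqref{eq:decomp},
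\[
E[\chi\,\eps_{ij}]=E\big[\langle V_i,\mathbf m_i^T\mathbf h\rangle\,e_i\big]=JS(\mathbf m_i^T\mathbf h),
\]
that is, $E[\chi\eps]=A\Gamma\mathbf h$. The integrable variable $\chi\cdot(\eps,C\eps)$ takes values in the graph of $C$, which is a closed subspace, so its mean belongs to the graph. Thus $E[\chi\,C\eps]=CA\Gamma\mathbf h=\Gamma\mathbf h=E[\chi\xi]$. So $C\eps-\xi$ is uncorrelated with $\xi$, and the identity follows.

Part c). The set $\PR$ contains the law with $\eps_{ij}=e_i\sim\mathcal N(0,R)$. Under it, $\hL$ is strongly minimax by Theorems~\ref{thm:main} and~\ref{thm:linear}, whose proofs do not use the present part.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
A Borel function of countably many recoverable variables is recoverable: apply it to their decoders. Hence $\G$ is a $\sigma$-field and recoverable variables are $\G$-measurable. Conversely, a $\G$-measurable variable is a pointwise limit of $\G$-simple ones. These are recoverable, and the limit of their decoders, set to zero where it does not exist, is a decoder of the limit. Finally, $I-AA^+$ is a decoder of $Z$.
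\end{proof}

\subsection{Proof of Lemma~\ref{lem:priors}}

Let $L^2(\eps)$ be the separable Hilbert space of real square integrable functions of $\eps$. By a \emph{prior} we mean a Borel probability on $\Theta$ with bounded support. For a prior $\pi$, take $\eta_1,\eta_2,\dots$ i.i.d.\ with law $\pi$ and independent of $\eps$, and put
\[
Y_k=A(\eta_1+\dots+\eta_k)+\eps .
\]
Let $L_\pi$ be the closed subspace of those $g\in L^2(\eps)$ which, for every $k\geq1$, are a.s.\ equal to a Borel function of $Y_k$. Let $\Pi_\pi$ be the orthogonal projection onto $L_\pi$, and $\Pi$ the one onto $L=\bigcap_\pi L_\pi$.

The proof has four steps. The first adapts the martingale proof of the Choquet--Deny theorem \citep[see][]{Meyer66}. The third is a separation argument of the kind used for tests by \citet{Kraft55}.

\step{First}{For $g\in L^2(\eps)$, $E[g\mid Y_k]\to\Pi_\pi g$ in mean square.}

The $\sigma$-fields $\mathcal F_k=\sigma(Y_k,\eta_{k+1},\eta_{k+2},\dots)$ decrease. Since $(\eta_l)_{l>k}$ is independent of $(\eps,Y_k)$,
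\begin{equation}\label{eq:markov}
E[g\mid\mathcal F_k]=E[g\mid Y_k]\qquad\text{for all }g\in L^2(\eps).
\end{equation}
Write $E[g\mid Y_k]=\phi_k(Y_k)$. By the reverse martingale theorem, this sequence converges a.s.\ and in mean square to $g_\infty=\limsup_k\phi_k(Y_k)$. For each fixed value of $\eps$, $g_\infty$ is invariant under finite permutations of the $\eta_l$. By the zero--one law of \citet{HS55} and Fubini's theorem, $g_\infty$ is a.s.\ a function of $\eps$ alone.

Now $g_\infty$ is $\mathcal F_k$-measurable for each $k$, so \eqref{eq:markov} gives $g_\infty=E[g_\infty\mid Y_k]$. Thus $g_\infty\in L_\pi$. Every element of $L_\pi$ is orthogonal to each $g-E[g\mid Y_k]$, and hence to $g-g_\infty$. Therefore $g_\infty=\Pi_\pi g$.

\step{Second}{Given $g_1,\dots,g_m\in L^2(\eps)$ and $\delta>0$, there is a prior $\pi$ with $\|\Pi_\pi g_j-\Pi g_j\|<\delta$ for all $j\le m$.}

We have $L_{\pi*\pi'}\subseteq L_\pi\cap L_{\pi'}$. Indeed, let $g\in L_{\pi*\pi'}$ and let $\theta'$ have law $(\pi')^{*k}$, independently of $\eps$ and the $\eta_l$. Then $g$ is a.s.\ a function of $Y_k+A\theta'$, so $g=E[g\mid Y_k,\theta']=E[g\mid Y_k]$. This gives $g\in L_\pi$, and by symmetry $g\in L_{\pi'}$.

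The subspaces $L_\pi$ are thus directed downwards. A decreasing net of orthogonal projections converges strongly to the projection onto the intersection of the ranges, and the claim follows.

\step{Third}{$L$ is the space of recoverable elements of $L^2(\eps)$. Hence $\Pi g=E[g\mid\G]$.}

A recoverable element belongs to every $L_\pi$, by Fubini's theorem. Conversely, let $g\in L$. We need a single decoder which works at every $\bb$.

Fix an orthonormal basis of $\mathbb Y$, and let $\Phi$ be the vector space of bounded continuous real functions of finitely many coordinates. The coordinates generate the Borel $\sigma$-field, so $\Phi$ is dense in $L^2$ of every Borel probability on $\mathbb Y$. For $\phi\in\Phi$ put
\[
r_\phi(\bb)=E\big(\phi(A\bb+\eps)-g\big)^2 .
\]
For each prior $\pi$, $g$ is a.s.\ a function of $Y_1$. By density,
\begin{equation}\label{eq:bayes0}
\inf_{\phi\in\Phi}\int r_\phi\,d\pi=0 .
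\end{equation}

Give the ball $\Theta_m=\{\|\bb\|\le m\}$ the weak topology. It is compact and metrizable, and its Borel sets are those of the norm topology. Each $r_\phi$ is continuous on it, by dominated convergence. Consider
\[
\mathcal U=\{f\in C(\Theta_m): f>r_\phi\text{ on }\Theta_m\text{ for some }\phi\in\Phi\}.
\]
This set is nonempty and open, and it is convex because $r_\phi$ is convex in $\phi$. Suppose that it does not contain the constant $4^{-m}$. The Hahn--Banach and Riesz theorems then give a nonzero signed measure $\pi$ on $\Theta_m$ such that $\int f\,d\pi\ge4^{-m}\pi(\Theta_m)$ for all $f\in\mathcal U$. Since $\mathcal U$ is closed under the addition of nonnegative continuous functions, $\pi$ is positive, and we may take it to be a probability. Then $\int r_\phi\,d\pi\ge4^{-m}$ for all $\phi$, against \eqref{eq:bayes0}.

So there is $\phi_m\in\Phi$ with $r_{\phi_m}<4^{-m}$ on $\Theta_m$. For each $\bb$ we get $\sum_mr_{\phi_m}(\bb)<\infty$, and hence $\phi_m(A\bb+\eps)\to g$ a.s. The function $\lim_m\phi_m$, set to zero where the limit does not exist, is a decoder of $g$. The formula for $\Pi$ now follows from Lemma~\ref{lem:field}.

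\step{Fourth}{Construction of the sequence $\theta_m$.}

Let $(g_j)$ be dense in $L^2(\eps)$. For each $m$, choose $\pi$ by the second step with $\delta=1/m$. By the first and third steps, for $k$ large the bounded variable $\theta_m=\eta_1+\dots+\eta_k$ satisfies
\[
\big\|E[g_j\mid A\theta_m+\eps]-E[g_j\mid\G]\big\|_{L^2}<2/m,\qquad j\le m .
\]
We realize all the $\theta_m$ on one space, independently of $\eps$. Conditional expectations are contractions, so the convergence extends to all of $L^2(\eps)$. For Hilbert-valued $g$, apply this to each coordinate and sum by dominated convergence. \qed

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:loss} and \ref{thm:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part a). For every $\bb$, \eqref{eq:best} gives $\hS-\bb=\xi^*$ a.s., where $\xi^*=U-E[U\mid\G]$. This variable is centred and square integrable.

Part b). Let $B$ be stable with error $g(\eps)$. The statistic $B(Y)-\hS$ is a decoder of $g(\eps)-\xi^*$, which is therefore $\G$-measurable. Since $E[\xi^*\mid\G]=0$, we have $E\langle O\xi^*,O(g(\eps)-\xi^*)\rangle=0$. This proves the identity. The chain of inequalities follows from it, from \eqref{eq:fact1} and from Theorem~\ref{thm:lin}\,b).

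Part c). Take $\theta_m$ from Lemma~\ref{lem:priors}, with $\|\theta_m\|\le\rho_m$, and put $Y^{(m)}=A\theta_m+\eps$. For any estimator $B$,
\begin{equation}\label{eq:errorB}
B(Y^{(m)})-\theta_m=U-\big(A^+Y^{(m)}-B(Y^{(m)})\big),
\end{equation}
and the term in parentheses is a function of $Y^{(m)}$. Hence, for $\rho\ge\rho_m$,
\[
\sup_{\|\bb\|\le\rho}\Risk_O(B,\bb)\ge E\big\|O\big(B(Y^{(m)})-\theta_m\big)\big\|^2\ge E\big\|O\big(U-E[U\mid Y^{(m)}]\big)\big\|^2 .
\]
The last quantity does not depend on $B$, and it tends to $E\|O\xi^*\|^2$ by Lemma~\ref{lem:priors}. By a), $\hS$ has exactly this risk at every $\bb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
For a probability $\mu$ on $\K$ put $\Psi(\mu,a)=\int\ell(\|x-a\|)\,\mu(dx)$ and $\Psi(\mu)=\inf_a\Psi(\mu,a)$. We first show that, if $\mu_m\to\mu$ weakly and $a_m\in\K$, then
\begin{equation}\label{eq:lsc}
\liminf_m\Psi(\mu_m,a_m)\ge\Psi(\mu,a)\qquad\text{for some }a\in\K .
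\end{equation}
By Skorokhod's theorem, take $X_m\sim\mu_m$ and $X\sim\mu$ with $X_m\to X$ a.s. Pass to a subsequence which realizes the lower limit, and along which either $\|a_m\|\to\infty$ or $a_m$ converges weakly. Let $a=0$ in the first case, and let $a$ be the weak limit in the second. In both cases $\liminf_m\|X_m-a_m\|\ge\|X-a\|$ a.s. As $\ell$ is nondecreasing and left continuous, Fatou's lemma gives \eqref{eq:lsc}.

It follows that $\Psi(\mu)$ is lower semicontinuous and that the infimum defining it is attained. The same argument shows that $\Psi(\mu,a)$ is lower semicontinuous in $(\mu,a)$. So the set of pairs with $\Psi(\mu,a)=\Psi(\mu)$ is Borel, with nonempty sections. The Jankov--von Neumann theorem \citep[Theorem~18.1]{Kechris95} gives a universally measurable choice of a minimizer. This choice agrees with a Borel map almost everywhere for the law of $\mu_\G$. We obtain a $\G$-measurable $a^*$ with $\Psi(\mu_\G,a^*)=\Psi(\mu_\G)$ a.s. If $\phi$ is a decoder of $a^*$, then $O\hb-\phi(Y)$ has error $OU-a^*$ and constant risk $E\Psi(\mu_\G)$.

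For the lower bound, let $\mu_m$ be the conditional law of $OU$ given $Y^{(m)}$. As in \eqref{eq:errorB}, $d(Y^{(m)})-O\theta_m$ equals $OU$ minus a function of $Y^{(m)}$. So the maximal risk of any $d$ is at least $E\Psi(\mu_m)$. Apply Lemma~\ref{lem:priors} to $f(OU)$, for $f$ in a countable convergence determining class of bounded continuous functions. Along a subsequence, $\mu_m\to\mu_\G$ weakly a.s. Along it, $\liminf_mE\Psi(\mu_m)\ge E\Psi(\mu_\G)$ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Since $U-\xi$ is a function of $Z$, we have $\hL-\hS=E[\xi\mid\G]$ a.s.

Suppose that $V_1$ is Gaussian and independent of $N_1$. Then $F^TV$, $QV$ and $N$ are independent, so $\xi$ is independent of $Z$ by \eqref{eq:fact2}. Let $g$ be a recoverable indicator. By \eqref{eq:fact1} there is a bounded Borel $\phi$ with $g=\phi(\mathbf b+\xi,Z)$ a.s.\ for every $\mathbf b$; in particular $g=\phi(\xi,Z)$. Let $\xi'$ be a copy of $\xi$ independent of $\eps$. By Fubini's theorem, $\phi(\xi,Z)=\phi(\xi'+\xi,Z)$ a.s. The law of $(\xi,\xi',Z)$ is symmetric in $\xi$ and $\xi'$, so also $\phi(\xi',Z)=\phi(\xi+\xi',Z)$ a.s. Thus $g=\phi(\xi',Z)$, and integrating out $\xi'$ shows that $g$ is a.s.\ a function of $Z$. Hence $E[\xi\mid\G]=E[\xi\mid Z]=0$.

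Conversely, let \eqref{eq:design} hold for the pair $(1,2)$, and suppose that the two risks are equal. By Theorem~\ref{thm:main}\,b), $E[\xi\mid\G]=0$, and so $E[F^TV\mid N,QV]=0$. Fix $h\in H^1$ and put $v_i=\langle V_i,h\rangle$. Let $\varphi_i$ be the characteristic function of the conditional law of $v_i$ given $N_i$. It is a.s.\ twice continuously differentiable. Given $N$, the $v_i$ are independent. For $t\in\ker F^T$ the sum $\sum_it_iv_i$ is a function of $QV$, so
\[
\sum_i\mathbf f_i\,\varphi_i'(t_i)\prod_{l\ne i}\varphi_l(t_l)=0 .
\]
By continuity this holds a.s.\ for all $t\in\ker F^T$ at once. With $\chi_i=\log\varphi_i$, for $t\in\ker F^T$ in a random neighbourhood of zero,
\begin{equation}\label{eq:klr}
\sum_i\mathbf f_i\,\chi_i'(t_i)=0 .
\end{equation}
At $t=0$ this says $\sum_i\mathbf f_iE[v_i\mid N_i]=0$. These conditional means are i.i.d.\ and centred, so they vanish.

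Differentiate \eqref{eq:klr} along $\ker F^T$, which is the range of $Q$. We get $F^TDQ=0$, where $D=\operatorname{diag}(\chi_i''(t_i))$. Hence $DQ=QDQ$, and by transposition $DQ=QD$. As $Q_{12}\ne0$, this gives $\chi_1''(t_1)=\chi_2''(t_2)$. As $Q_{12}^2<Q_{11}Q_{22}$, the map $t\mapsto(t_1,t_2)$ sends $\ker F^T$ onto $\R^2$. Therefore $\chi_1''(s)=\chi_2''(0)$ for all small $s$.

In particular the independent variables $\chi_1''(0)$ and $\chi_2''(0)$ are equal. So they are constant, with value $-\langle Sh,h\rangle$. Thus $\varphi_1(s)=\exp(-s^2\langle Sh,h\rangle/2)$ near zero, and then everywhere, because a normal law is determined by its moments. We have proved that $E[\exp(\mathrm i\langle V_1,h\rangle)\mid N_1]=\exp(-\langle Sh,h\rangle/2)$ for every $h$. Hence $V_1$ is Gaussian and independent of $N_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pitman}}

Part a). Let $\gamma_j$ be the positive eigenvalues of $\Gamma$, with orthonormal eigenvectors $\mathbf u_j$. Then $\sum_j\gamma_j^{1/2}=\tr\big((F^TF)^{-1/2}\big)\tr S^{1/2}<\infty$, so $\pi=\mathcal N(0,\Gamma^{1/2})$ is a probability on $\Theta$. The variable $\xi$ lies a.s.\ in the closed span of the $\mathbf u_j$, and
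\[
E\sum_j\gamma_j^{-1/2}\langle\xi,\mathbf u_j\rangle^2=\sum_j\gamma_j^{1/2}<\infty .
\]
Thus $\xi$ lies a.s.\ in the Cameron--Martin space of $\pi$. Let $g$ be a recoverable indicator, and write $g=\phi(\mathbf b+\xi,Z)$ as in the previous proof. By Fubini's theorem, for almost every $\eps$ this holds for $\pi$-almost every $\mathbf b$. The translate of $\pi$ by $\xi$ is equivalent to $\pi$, so $g=\int\phi(\mathbf b,Z)\,\pi(d\mathbf b)$ a.s. Hence $\G=\sigma(Z)$ up to null sets, and $\hS=\hP$.

\medskip

Part b). We build an innovation together with a label, which will be stored in $Pe_i$. The labels and the residuals leave the innovations ambiguous, while the labels and the full data determine them. The tool is random hashing, as in privacy amplification \citep{BBR88,ILL89}. The use of shared randomness against a fixed but arbitrary disturbance, here the parameter, goes back to \citet{BBT60}. Distances between laws are in total variation.

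Let $q$ be the least number of nonzero entries of a nonzero vector in the column space of $F$. Two vectors of that space with the same support of size $q$ are proportional, since otherwise a combination would have a smaller support. So there are finitely many unit vectors in the column space with exactly $q$ nonzero entries. Deleting their zero entries gives a finite set $\mathcal A\subset\R^q$. Let $\mathbb S$ be the sphere of radius $\sqrt q$ in $\R^q$.

\step{First}{A noise matrix whose residual hides exactly one fair sign.}

Let $\Omega$ be a $q\times q$ matrix with independent rows, uniform on $\mathbb S$. It is a.s.\ invertible. For $a\in\mathcal A$ put
\[
D=(I_q-aa^T)\Omega,\qquad v=\frac{\Omega^{-1}a}{|\Omega^{-1}a|^2},
\]
and let $u$ be the first coordinate of $v$ and $t$ the sign of $u$. Then $\Omega v=|v|^2a$, so $0<|v|\le q$. For an orthogonal matrix $M$ we have $v(\Omega M)=M^Tv(\Omega)$. So the law of $v$ is orthogonally invariant, and $u\ne0$ a.s.

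The matrices with the same $D$ as $\Omega$ are those of the form $\Omega+az^T$. Since no entry of $a$ is zero, the rows of such a matrix lie on $\mathbb S$ if and only if $2\Omega z+|z|^2a=0$. This forces $z$ to be a multiple of $v$, and then $z=0$ or $z=-2v$. So there is exactly one other candidate,
\[
\Omega'=\Omega-2av^T=\Omega\big(I_q-2vv^T/|v|^2\big).
\]
It differs from $\Omega$ in every row, and $v(\Omega')=-v$. It also has the same law as $\Omega$. Indeed, let $M$ be an independent uniform orthogonal matrix. Then $\Omega'$ has the law of $(\Omega M)'=\Omega'M=\Omega(I_q-2vv^T/|v|^2)M$, which is the law of $\Omega M$, and hence of $\Omega$.

It follows that $t$ is a fair sign independent of $D$, that $|u|$ is a function of $D$, and that $\Omega=\Omega(D,t)$ is a Borel function of $(D,t)$. Finally, suppose that we observe $X=az^T+\Omega$ with $z\in\R^q$ unknown. Then $D=(I_q-aa^T)X$ and
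\begin{equation}\label{eq:mid}
X-\tfrac12\big(\Omega(D,1)+\Omega(D,-1)\big)=a(z+v)^T,
\end{equation}
so $D$ and $z+v$ are functions of $X$.

\step{Second}{A finite block of coordinates yields bits which the data reveal and the residuals do not.}

Write $S=\sum_{j\ge0}s_j\,\psi_j\otimes\psi_j$ with $s_0\ge s_1\ge\dots>0$. For $k\ge0$, \emph{cell} $k$ is the set of indices $\{kq,\dots,kq+q-1\}$. Put $\sigma_k=\sqrt{s_{kq}}$. Then $\sum_k\sigma_k^2<\infty$, and $\sum_k\sigma_k=\infty$ by monotonicity. For $i=1,\dots,q$ let
\[
V_i=\sum_{j\ge0}\sqrt{s_j}\,\omega_{ij}\psi_j,
\]
where the vectors formed by the $\omega_{ij}$ of one unit in one cell are independent and uniform on $\mathbb S$. Each $V_i$ is centred with covariance $S$.

Cell $k$ of the $q$ units forms a matrix $\Omega_k$ as in the first step, with associated $D_k,u_k,t_k$, which depend on $a$. Suppose that we observe $(a_ib+V_i)_{i\le q}$, with $b\in H^1$ unknown. By \eqref{eq:mid} we can compute every $D_k$ and every
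\[
z_k=b_k+\sigma_ku_k,\qquad\text{where } b_k=\langle b,\psi_{kq}\rangle .
\]

\emph{Claim.} Let integers $k_0,L\ge1$ and numbers $\rho,\eta>0$ be given. There are a block $\mathcal I=\{k_0,\dots,k_0+d-1\}$ and a randomized rule which turns the cells in $\mathcal I$ of one unit into a finite-valued variable $G_i$ and a string $K_i\in\{0,1\}^L$, with the following properties. Apply the rule independently to the $q$ units, and write $G=(G_i)$, $K=(K_i)$, $D_{\mathcal I}=(D_k)_{k\in\mathcal I}$. Then, for every $a\in\mathcal A$:
\begin{itemize}
\item[(i)] the law of $(D_{\mathcal I},G,K)$ is within $\eta$ of the product of the law of $(D_{\mathcal I},G)$ and the uniform law;
\item[(ii)] some function of $(D_{\mathcal I},G,(z_k)_{k\in\mathcal I})$ equals $K$ with probability at least $1-\eta$, whenever $\|b\|\le\rho$.
\end{itemize}

To prove the claim, choose an integer $c\ge1$ with $2^{-c/2}\le\eta/2$, and put
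\[
C_0=\rho^2+q^2\sum_{k\ge0}\sigma_k^2,\qquad \lambda=\frac12\Big(\min_{a\in\mathcal A}E|u|\Big)\sum_{k\in\mathcal I}\sigma_k .
\]
Since $\sum_k\sigma_k=\infty$, we can take $d\ge c+qL$ so large that
\begin{equation}\label{eq:choice}
(1+2^{c+q+qL})\,C_0/\lambda^2\le\eta/2 .
\end{equation}
Let $L'=\lfloor(d-c)/q\rfloor-L\ge0$, so that $c\le d-q(L+L')<c+q$.

Take a finite Borel partition of $\mathbb S$. Let $\mathcal E$ be the event that, for all $k\in\mathcal I$ and $i\le q$, the $i$-th rows of $\Omega(D_k,1)$ and $\Omega(D_k,-1)$ lie in different pieces. This event is determined by $D_{\mathcal I}$. If the pieces have small enough diameter, then $\Pr(\mathcal E)\ge1-\eta/4$ for every $a\in\mathcal A$.

The rule is as follows. Unit $i$ lists the $d$ pieces which contain its cells in $\mathcal I$. It draws a uniformly random function $h_i$ from the finite set of all such lists to $\{0,1\}^{L'+L}$, and evaluates it at its own list. Then $G_i$ consists of the function $h_i$ and the first $L'$ bits of the value, and $K_i$ consists of the last $L$ bits.

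For $t'\in\{\pm1\}^{\mathcal I}$, let $H(t')$ be the $q$ values which the functions $h_i$ would produce from the matrices $\Omega(D_k,t'_k)$. On $\mathcal E$, different $t'$ give different lists for every unit. So, given $D_{\mathcal I}$ and on $\mathcal E$, the $2^d$ variables $H(t')$ are independent and uniform on a set of size $n_0=2^{q(L+L')}$. The true sign vector $t=(t_k)_{k\in\mathcal I}$ is uniform and independent of $(D_{\mathcal I},h)$, where $h=(h_i)$.

\emph{Proof of (i).} Given $(D_{\mathcal I},h)$, the law of $H(t)$ is the empirical law of the $H(t')$. Given $D_{\mathcal I}$ and on $\mathcal E$, each empirical frequency has mean $1/n_0$ and variance at most $1/(n_02^d)$. So the expected distance from the uniform law is at most $\frac12(n_0/2^d)^{1/2}\le\eta/4$. Adding $\Pr(\mathcal E^c)$, we see that the law of $(D_{\mathcal I},G,K)$ is within $\eta/2$ of a law under which $K$ is uniform and independent of $(D_{\mathcal I},G)$. Restoring the true marginal of $(D_{\mathcal I},G)$ costs at most another $\eta/2$.

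\emph{Proof of (ii).} Call $t'$ \emph{plausible} if $\sum_{k\in\mathcal I}t'_kz_k\ge\lambda$. For the true signs this sum is $\sum_k(t_kb_k+\sigma_k|u_k|)$, which has mean at least $2\lambda$ and variance at most $C_0$. So $t$ fails to be plausible with probability at most $C_0/\lambda^2$. By Chebyshev's inequality for uniform signs, the number of plausible vectors is at most $2^d\sum_{k\in\mathcal I}z_k^2/\lambda^2$. Its expectation is thus at most $2^dC_0/\lambda^2$.

Given all the $\Omega_k$ and on $\mathcal E$, each $t'\ne t$ reproduces the $qL'$ bits recorded in $G$ with probability $2^{-qL'}$. Hence the probability that $\mathcal E$ occurs and a wrong plausible vector reproduces these bits is at most
\[
2^{d-qL'}C_0/\lambda^2\le2^{c+q+qL}C_0/\lambda^2 .
\]
By \eqref{eq:choice}, with probability at least $1-\eta$ the vector $t$ is the only plausible one which reproduces them. In that case we find $t$, and we read $K$ from $H(t)$.

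\step{Third}{There are labels $W_i$, with $(V_i,W_i)_{i\le q}$ i.i.d., such that for every $a\in\mathcal A$:
\begin{itemize}
\item[(R)] one Borel function of $(a_ib+V_i,W_i)_{i\le q}$ equals $b$ a.s., for every $b\in H^1$;
\item[(S)] no Borel function of $(I_q-aa^T)(V_1,\dots,V_q)^T$ and $(W_i)_{i\le q}$ equals the sign $t_0$ a.s.
\end{itemize}}

We define consecutive blocks $\mathcal I_1,\mathcal I_2,\dots$, starting at cell $1$. Suppose that the blocks before $\mathcal I_l$ are chosen. Let the string $M_{il}$ consist of the first $l$ binary digits of $(\omega_{ij}+q)/(3q)\in[0,1)$, for all $j$ in cell $0$ and in these earlier blocks. Apply the claim with $L$ equal to the length of $M_{il}$, with $\rho=l$ and with $\eta=\eta_l=2^{-l-2}$, using fresh randomization. This gives $\mathcal I_l$, $G_{il}$ and $K_{il}$. With $\oplus$ denoting addition modulo $2$, put
\[
W_i=(G_{il},\,K_{il}\oplus M_{il})_{l\ge1}.
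\]

Fix $b$. By (ii) and the Borel--Cantelli lemma, a.s.\ the strings $K_{il}$ are decoded correctly for all large $l$, and then so are the $M_{il}$. Passing to the limit in $l$ gives every $\omega_{ij}$, hence $V_1$, and hence $b$. The procedure does not depend on $b$, so (R) holds.

For (S), put $\Delta_l=(D_{\mathcal I_l},(G_{il})_i,(K_{il}\oplus M_{il})_i)$. The triple $(D_{\mathcal I_l},(G_{il})_i,(K_{il})_i)$ is independent of the earlier cells and randomizations, which determine $(M_{il})_i$. Adding a fixed string preserves the uniform law. So, by (i), the conditional law of $\Delta_l$ given $(\Omega_0,\Delta_1,\dots,\Delta_{l-1})$ is within $\eta_l$ of a fixed law.

By induction, the law of $(\Omega_0,\Delta_1,\dots,\Delta_l)$ is within $\sum_{m}\eta_m=1/4$ of the product of the law of $\Omega_0$ and these fixed laws. The same bound holds for the infinite sequence, because cylinder sets form a generating algebra. Under the product law, $t_0$ is a fair sign independent of $(D_0,\Delta_1,\Delta_2,\dots)$. So any function of these variables equals $t_0$ with probability at most $3/4$. They determine the variables listed in (S), and (S) follows.

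\step{Fourth}{Construction of the error law and comparison of the risks.}

Fix $\kappa\in(0,1)$. Each of the $n$ units is, independently, \emph{coded} with probability $\kappa$ and \emph{open} otherwise. A coded unit draws $(V_i,W_i)$ as in the third step. An open unit draws $V_i\sim\mathcal N(0,S)$ and sets $W_i=V_i$. We regard $W_i$ as a point of the disjoint union of the two label spaces, so that it also records the type. This union is a standard Borel space, so there is a Borel isomorphism $\iota$ of it onto a Borel subset of $[1,2]$.

Let $\varsigma_{ik}$ be independent fair signs, independent of the above. Since $PRP\ne0$, the eigenvector $w_1$ exists. Define
\[
\zeta_{i1}=\frac{\varsigma_{i1}\,\iota(W_i)}{(E\,\iota(W_i)^2)^{1/2}},\qquad \zeta_{ik}=\varsigma_{ik}\ \ (k\ge2),\qquad \eps_{ij}=e_i=JV_i+\sum_k\zeta_{ik}\big(Jc_k+\sqrt{\nu_k}\,w_k\big).
\]
The $\zeta_{ik}$ are centred, orthonormal and uncorrelated with $V_i$. Comparison with \eqref{eq:decomp} shows that this law belongs to $\PR$. Moreover $\zeta_k(\bar y_i)=\zeta_{ik}$, and the innovations are the $V_i$. By \eqref{eq:fact2}, up to null sets $\sigma(Z)$ is generated by the labels, the signs $\varsigma_{ik}$ and $QV$. In particular the set $\mathcal C$ of coded units is a function of $Z$.

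\emph{If $|\mathcal C|\le q$, the data determine $\bb$.} Each open unit gives $\mathbf f_i^T\bb=x_i-W_i$. If these rows of $F$ have rank $p$, we are done. Otherwise some $\gamma\in\R^p$ with $|F\gamma|=1$ has $F\gamma$ supported in $\mathcal C$. Then $|\mathcal C|=q$, the restriction $a$ of $F\gamma$ to $\mathcal C$ belongs to $\mathcal A$, and $\gamma$ is unique up to sign. So the open rows span $\gamma^\perp$. Write $\bb=\bb^\perp+\gamma b$ with $b=\gamma^T\bb/|\gamma|^2\in H^1$. The open units determine $\bb^\perp$. The coded units then give $x_i-\mathbf f_i^T\bb^\perp=a_ib+V_i$, and (R) yields $b$.

Use this exact value when $|\mathcal C|\le q$, and use $\hL$ otherwise. The resulting estimator is stable. Given $\mathcal C$, the $V_i$ are independent and centred with covariance $S$. Hence Theorem~\ref{thm:main}\,b) gives
\begin{equation}\label{eq:upper}
\Risk_I(\hS)\le\Pr(|\mathcal C|>q)\,\tr\Gamma\le2^n\kappa^{q+1}\tr\Gamma .
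\end{equation}

Now fix a unit vector of the column space of $F$ whose support $\mathcal C_0$ has size $q$, and let $a$ be its restriction to $\mathcal C_0$. Condition on the event $\mathcal C=\mathcal C_0$. The conditional joint law of $V$, the labels and the signs does not depend on $\kappa$. So neither does
\[
r_0=E\big[\,\|\xi-E[\xi\mid Z]\|^2\ \big|\ \mathcal C=\mathcal C_0\big].
\]
Suppose that $r_0=0$. Then, on this event, $V=QV+F\xi$ is a function of $Z$, and so is the sign $t_0$ of the coded units. Since $Q$ annihilates the column space of $F$, $QV$ is a function of the open innovations and of $(I_q-aa^T)(V_i)_{i\in\mathcal C_0}$. The open units and the signs $\varsigma_{ik}$ are conditionally independent of the coded units, so fixing their values contradicts (S). Hence $r_0>0$, and \eqref{eq:fact1} gives
\begin{equation}\label{eq:lower}
\Risk_I(\hP)\ge r_0\,\kappa^q(1-\kappa)^{n-q}.
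\end{equation}
For $\kappa$ small enough, \eqref{eq:upper} and \eqref{eq:lower} prove part b). \qed

\end{document}
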